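# Order-Preserving Rank Aggregation via Singular Value Shrinkage

Claude

*Autonomous unpublished manuscript*

## Abstract

Nuclear norm rank aggregation replaces a skew-symmetric comparison matrix by a low-rank fit and sorts the row means of the fit. Standard choice models do not give low-rank win-loss matrices, so the fit discards signal. We ask when this can reverse two items, and give two answers for complete data. Under the Bradley–Terry model, every nonzero nuclear norm fit and every truncation to an even rank returns the exact order. Under strong stochastic transitivity, we classify all stable rules for modifying singular values that never reverse a pair. They are the nonnegative combinations of the odd powers of the singular values and the rank-two truncation. In particular, the rank-two truncation is, up to scale, the only one that lowers the rank. Nuclear norm fits can list all but twelve items backwards.

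**Keywords:** rank aggregation, nuclear norm, skew symmetric, stochastic transitivity

## 1 Introduction

Rank aggregation is difficult because preferences conflict. Some instances, however, contain no conflict. If item $i$ does at least as well as item $j$ against every opponent whenever $i<j$, then a method should return the list $1,2,\ldots,n$. Counting wins does so. In this paper we ask whether low-rank methods do.

Gleich and Lim (2011) store the comparisons in a skew-symmetric matrix $Y$, where $Y_{ij}$ is the advantage of $i$ over $j$. If the advantages are differences of scores, then $Y$ has rank two. They therefore fit a low-rank matrix $X$ to $Y$ and sort the vector
$$s=\tfrac1n Xe,$$
where $e$ is the all-ones vector. They formulate the fit with the nuclear norm, compute it with a solver of target rank two, and use a rank-four fit as a check.

These fits differ once $Y$ has higher rank, which is the usual situation for win-loss data. For instance, the win-loss matrix of a Bradley–Terry model with distinct strengths has the largest rank that a skew-symmetric matrix of its size can have. A low-rank fit then removes part of the signal, however many voters we observe. This leads to our question:

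> Which ways of shrinking the singular values of a comparison matrix never reverse its order?

We treat the case in which every pair has been compared, which isolates the effect of the fit. It is close to the Netflix experiment of Gleich and Lim, where more than 99% of the pairs are present.

**Our contributions**

- We classify the stable spectral rules that preserve the order of all strongly stochastically transitive matrices (Theorem 5). If such a rule lowers the rank at all, it returns a multiple of the rank-two truncation.
- We prove that Bradley–Terry matrices admit many more rules. Every nonzero rule that shrinks smaller singular values proportionally at least as much as larger ones recovers the order (Theorem 7). No condition on the strengths is needed.
- We give explicit transitive matrices on which nuclear norm fits, and truncations of rank four or more, reverse all but a bounded number of items (Theorem 10).

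| Fit | Bradley–Terry | All strongly transitive matrices |
|---|---|---|
| $Y$ itself (Borda count) | order preserved | order preserved |
| rank two | order preserved | order preserved |
| rank four, six, … | order preserved | order can be reversed |
| nuclear norm | order preserved | order can be reversed |

**Notation.** The vector $e_l$ is the $l$th coordinate vector, and $\imath=\sqrt{-1}$. Inequalities between vectors or matrices are entrywise. The nonzero singular values of a real skew-symmetric matrix $Y$ come in equal pairs. We list one from each pair, $\sigma_1\ge\dots\ge\sigma_r>0$, call this list the *spectrum*, and put $\lambda_j=\sigma_j^2$. The matrix is *simple* if the $\sigma_j$ are distinct. In that case $P_j$ is the orthogonal projector onto the two-dimensional eigenspace of $Y^TY$ for $\lambda_j$, and
$$Y^{[k]}=Y(P_1+\dots+P_k)$$
is the best approximation of rank $2k$.

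Section 2 describes the comparison models. Section 3 proves the classification in three steps:

$$
\begin{array}{c}
\text{The rule preserves order}\\
\Downarrow\ \text{(Lemma 3)}\\
\text{It maps positive matrices to nonnegative matrices}\\
\Downarrow\ \text{(Lemma 4)}\\
\text{Its divided differences are nonnegative}\\
\Downarrow\ \text{(Theorem 5)}\\
\text{It combines odd powers and the rank-two truncation.}
\end{array}
$$

Section 4 discusses earlier work. Section 5 treats the Bradley–Terry model, and Section 6 gives examples.

## 2 Pairwise Comparison Models

All the methods we study commute with relabeling, so we label the items from best to worst. A skew-symmetric matrix is *ordered* if each of its columns is nonincreasing:
$$Y_{ik}\ge Y_{jk}\qquad\text{for all } i<j\text{ and all }k.$$
When $Y_{ij}=\Pr\{i\text{ beats }j\}-\Pr\{j\text{ beats }i\}$, this is strong stochastic transitivity (Shah et al., 2017). Here are three sources of ordered matrices.

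1. **Score models.** Let $Y_{ij}=F(t_i-t_j)$, with $F$ odd and nondecreasing and $t_1\ge\dots\ge t_n$. A linear $F$ gives the rank-two model. The model of Bradley and Terry (1952), with strengths $x_1\ge\dots\ge x_n>0$, gives
$$Y_{ij}=\frac{x_i-x_j}{x_i+x_j}. \tag{1}$$

2. **Binary comparison of ratings.** Suppose that, given the voter, the ratings $R_1,\dots,R_n$ are independent and stochastically nonincreasing. Let $Y_{ik}=\mathbb E\,\mathrm{sign}(R_i-R_k)$. Replacing $R_k$ by a conditionally independent copy leaves this number unchanged, even when $i=k$, and shows that it is nonincreasing in $i$. This covers the item-response model of Gleich and Lim when the voters' sensitivities are nonnegative.

3. **Two divisions.** Let $B\ge0$ be a rectangular matrix with nonincreasing columns and nondecreasing rows. Then
$$Y(B)=\begin{bmatrix}0&B\\-B^T&0\end{bmatrix} \tag{2}$$
is ordered. Its spectrum is the list of nonzero singular values of $B$.

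## 3 Rank Aggregation with Spectral Rules

With complete data, the best fit of rank $2k$ is $Y^{[k]}$. Gleich and Lim also consider the nuclear norm formulations
$$
\begin{array}{ll}
\text{QP:}&\text{minimize }\|X-Y\|_F^2+c\|X\|_*,\\
\text{LASSO:}&\text{minimize }\|X-Y\|_F\text{ subject to }\|X\|_*\le c,\\
\text{BPDN:}&\text{minimize }\|X\|_*\text{ subject to }\|X-Y\|_F\le c.
\end{array}
$$
Each is solved by soft thresholding, which replaces $\sigma_j$ by $(\sigma_j-\tau)_+$ (Cai et al., 2010). The threshold $\tau$ depends on $c$ and, in the last two cases, on the spectrum. The following definition covers all of these fits.

**Definition 1.** A *spectral rule* assigns real multipliers $g_1,\dots,g_r$ to each list $\sigma_1>\dots>\sigma_r>0$, of any length. On a simple matrix with that spectrum it returns
$$X=\sum_{j=1}^r g_jYP_j,\qquad s=\tfrac1nXe .$$

- The rule is *stable* if, when any fixed number of values is appended to a list and these values tend to zero, the first $r$ multipliers tend to those of the original list.
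- Multipliers are *safe* for a spectrum if $s$ is nonincreasing for every ordered matrix, of any size, with that spectrum.
- The rule *preserves order* if its multipliers are safe for every spectrum.

Truncation and the three formulations above are stable. So is every rule of the form $g_j=g(\lambda_j)$, even if $g$ is discontinuous, as in hard thresholding. Positive multiples of ordered matrices are ordered, so normalizing $Y$ by a function of $n$ does not affect our results.

### 3.1 Classification

We begin with the easy direction, which supplies some safe multipliers.

**Lemma 2.** *If $Y$ is ordered, then $Y(Y^TY)^ke$ is nonincreasing for every integer $k\ge0$. If $Y$ is also nonzero and simple, then $Y^{[1]}e$ is nonincreasing.*

*Proof.* Put $w_k=(Y^TY)^ke$, so that $w_0\ge0$. If $w_k\ge0$, then $b=Yw_k$ is a nonnegative combination of nonincreasing columns and is nonincreasing. Also $e^Tb=0$, because $Y(Y^TY)^k$ is skew-symmetric. Hence
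$$(w_{k+1})_l=\sum_iY_{il}b_i=\frac1n\sum_{i<j}(Y_{il}-Y_{jl})(b_i-b_j)\ge0 .$$
The first claim follows by induction. The second follows from $Y^{[1]}=\lim_k\lambda_1^{-k}Y(Y^TY)^k$. ∎

For the converse, fix a spectrum and multipliers, and let $g$ be a polynomial with $g(\lambda_j)=g_j$. Then $X=g(YY^T)Y$.

The next lemma shows that an ordered matrix can simulate any positive matrix with the same singular values. It rests on two observations. Step vectors of very different lengths are nearly orthogonal. Also, replacing a column $c$ of $B$ by $t^2$ copies of $c/t$ leaves $BB^T$ unchanged and multiplies that column's contribution to $Be$ by $t$.

**Lemma 3.** *Suppose the multipliers are safe. Then $g(NN^T)N\ge0$ for every $r\times r$ matrix $N$ with positive entries and singular values $\sigma_1,\dots,\sigma_r$.*

*Proof.* Suppose $F=g(NN^T)N$ has a negative entry. After permuting the columns of $N$, we may assume $F_{a1}<0$ for some $a$.

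For an integer $L\ge2$, let $H$ be the $(L^r+1)\times r$ matrix whose $j$th column equals $L^{-j/2}$ in its first $L^j$ positions and zero elsewhere. The Gram matrix $\Gamma=H^TH$ has entries $L^{-|i-j|/2}$ and tends to $I$ as $L\to\infty$. Fix $L$ so large that
$$\Gamma^{-1/2}N>0\qquad\text{and}\qquad(\Gamma^{-1/2}F)_{a1}<0 .$$
The matrix $Q=H\Gamma^{-1/2}$ has orthonormal columns. The columns $c_1,\dots,c_r$ of $QN$ are positive combinations of the columns of $H$. Thus each $c_k$ is nonincreasing, and is positive except for a final zero.

For a positive integer $t$, form $B$ by listing $t^{2(r-k)}$ copies of the column $t^{-(r-k)}c_k$, for $k=1,\dots,r$ in that order. When $t$ is large, $c_k/t\le c_{k+1}$ for all $k<r$. The rows of $B$ are then nondecreasing, and $Y(B)$ is ordered. Moreover,
$$BB^T=QNN^TQ^T,\qquad Be=t^{r-1}QNy,\qquad y=(1,t^{-1},\dots,t^{-(r-1)})^T .$$
So $Y(B)$ has exactly the prescribed spectrum.

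The scores of the items indexed by the rows of $B$ are a positive multiple of
$$g(BB^T)Be=t^{r-1}H\gamma,\qquad \gamma=\Gamma^{-1/2}Fy .$$
As $t\to\infty$ we have $y\to e_1$, so $\gamma_a<0$ for large $t$. But
$$(H\gamma)_{L^a}-(H\gamma)_{L^a+1}=L^{-a/2}\gamma_a .$$
Item $L^a$ therefore scores below item $L^a+1$, contrary to safety. ∎

We now test the multipliers on bidiagonal matrices. The use of a corner entry to isolate a divided difference comes from the study of functions that preserve nonnegative matrices (Micchelli and Willoughby, 1979; Bharali and Holtz, 2008).

**Lemma 4.** *If the multipliers are safe, then the divided difference of $g$ on every nonempty subset of $\{\lambda_1,\dots,\lambda_r\}$ is nonnegative.*

*Proof.* For this proof only, renumber the values so that the subset is $\{\lambda_1,\dots,\lambda_m\}$. Consider $\mathrm{diag}(d)+E$, where $E$ has zero diagonal. Near $(d,E)=(\sigma,0)$ its singular values are distinct and positive, and hence smooth. Their Jacobian with respect to $d$ at that point is the identity. The implicit function theorem gives a continuous $d(E)$, with $d(0)=\sigma$, such that
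$$N=\mathrm{diag}(d(E))+E$$
has singular values exactly $\sigma_1,\dots,\sigma_r$ for all small $E$.

Lemma 3 gives $g(NN^T)N\ge0$ when all off-diagonal entries of $E$ are positive. By continuity this holds for all small $E\ge0$.

Let $E_{i,i+1}$ be small and positive for $i<m$, and let all other entries of $E$ be zero. Then $N$ is block diagonal. Its leading $m\times m$ block $N_0$ is upper bidiagonal and, by continuity, has singular values $\sigma_1,\dots,\sigma_m$.

The matrix $T=N_0N_0^T$ is tridiagonal with positive off-diagonal entries. Thus $(T^i)_{m1}$ is zero for $i<m-1$ and positive for $i=m-1$. To evaluate $g(T)$, we may replace $g$ by its interpolant of degree at most $m-1$ at $\lambda_1,\dots,\lambda_m$. The coefficient of degree $m-1$ in this interpolant is the divided difference. Finally, the first column of $N_0$ is $d_1e_1$. The nonnegative number $(g(T)N_0)_{m1}$ is therefore a positive multiple of the divided difference. ∎

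Stability lets us apply this lemma with any number of additional nodes near zero. This shows that Lemma 2 accounts for all stable rules that preserve order.

**Theorem 5.** *A stable spectral rule preserves order if and only if, for each spectrum, its output has the form*
$$X=\alpha_\infty Y^{[1]}+\sum_{k=0}^{K}\alpha_k\,Y(Y^TY)^k \tag{3}$$
*with nonnegative coefficients. The coefficients and the integer $K$ may depend on the spectrum.*

*Proof.* Sufficiency follows from Lemma 2. For necessity, fix a spectrum. If $r=1$, Lemma 4 gives $g_1\ge0$, which is all we need. Assume $r\ge2$, and define vectors in $\mathbb R^r$ by
$$z_k=\big((\lambda_j/\lambda_1)^k\big)_{j=1}^r\quad(k\ge0),\qquad z_\infty=e_1 .$$
Since $z_k\to z_\infty$, these vectors form a compact set. Its convex hull $\mathcal K$ is therefore compact. It suffices to show that $g_1\ge0$ and $(g_1,\dots,g_r)\in g_1\mathcal K$.

Append $d$ distinct small values to the spectrum. Let $\lambda_1>\dots>\lambda_{r+d}$ be the squares of the longer list, and let $\tilde g_j$ be its multipliers. Let $h_m$ be the monic polynomial whose roots are the $m$ smallest of these squares. Newton's interpolation formula and Lemma 4 give
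$$\tilde g_j=\sum_{m=0}^{r+d-1}c_mh_m(\lambda_j),\qquad c_m\ge0. \tag{4}$$
Each $h_m(\lambda_1)$ is positive, and
$$0\le \frac{h_m(\lambda_j)}{h_m(\lambda_1)}\le\Big(\frac{\lambda_j}{\lambda_1}\Big)^m. \tag{5}$$
Indeed, either $\lambda_j$ is a root of $h_m$, or each factor $(\lambda_j-\lambda_i)/(\lambda_1-\lambda_i)$ lies between $0$ and $\lambda_j/\lambda_1$.

Put $v_m=(h_m(\lambda_j)/h_m(\lambda_1))_{j=1}^r$. By (4), the vector $(\tilde g_1,\dots,\tilde g_r)$ is a nonnegative combination of the $v_m$. The coefficients sum to $\tilde g_1$, since each $v_m$ has first coordinate one.

Now let the appended values tend to zero. For $m\le d$, we have $v_m\to z_m$. For $m>d$, inequality (5) gives $\|v_m-z_\infty\|_\infty\le(\lambda_2/\lambda_1)^d$. By stability, $g_1\ge0$ and
$$\mathrm{dist}_\infty\big((g_1,\dots,g_r),\,g_1\mathcal K\big)\le g_1(\lambda_2/\lambda_1)^d .$$
Letting $d\to\infty$ completes the proof. ∎

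**Corollary 6.**

*(a) If a stable rule preserves order and $\operatorname{rank}X<\operatorname{rank}Y$, then $X$ is a nonnegative multiple of $Y^{[1]}$.*

*(b) Let $g:(0,\infty)\to\mathbb R$ be any function. The rule $g_j=g(\lambda_j)$ preserves order if and only if $g$ is an everywhere convergent power series with nonnegative coefficients. In particular, if $g$ preserves order and $g\le1$, then $g$ is constant.*

*(c) Without assuming stability, safe multipliers whose last $d$ entries vanish satisfy $0\le g_j\le(\sigma_j/\sigma_1)^{2d}g_1$ for all $j$.*

*Proof.* For (a), if any $\alpha_k$ with finite $k$ is positive in (3), then all multipliers are positive and the rank is unchanged.

For (b), sufficiency follows from Lemma 2. Conversely, Lemma 4 shows that all divided differences of $g$, including those of order zero, are nonnegative. Bernstein's theorem on absolutely monotone functions says that a function on $(0,\infty)$ with this property is an everywhere convergent power series with nonnegative coefficients (Widder, 1941, Chapter IV).

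For (c), write (4) for the given list with nothing appended. The coefficients $c_0,\dots,c_{d-1}$ vanish, and (5) gives the bound. ∎

The failures are not confined to special spectra. Truncation with $2\le k<r$ has a negative divided difference on $\{\lambda_1,\lambda_2,\lambda_r\}$. Soft thresholding with $0<\tau\le\sigma_3$ has one on $\{\lambda_1,\lambda_2,\lambda_3\}$, because $1-\tau/\sqrt\lambda$ is strictly concave. By Lemma 4, both are unsafe for every spectrum satisfying these conditions.

## 4 Other Approaches

The recovery theorem of Gleich and Lim concerns an exact matrix of score differences. The SVD ranking analyses of d'Aspremont et al. (2021) and Zhong and Ling (2023) allow noise and missing entries, but the expected matrix still has rank two. Recent optimal sample bounds for nuclear norm completion (Yan et al., 2026) concern exact recovery of the matrix. These results do not address a fit that removes part of the signal.

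For strongly transitive matrices, Chatterjee (2015) and Shah et al. (2017) bound the Frobenius error of singular value thresholding. Such bounds do not decide whether a given pair is reversed. Shah and Wainwright (2018) analyze the Borda count, which is the term $k=0$ of (3). The later terms resemble the iterated tournament scores of Kendall (1955).

Two earlier results concern order and leading singular vectors. Ma et al. (2021, Proposition 3) show that a matrix with monotone, centered rows has a monotone leading singular vector. Lemma 2 uses the same positivity, with skew-symmetry providing the centering. Vadori and Savani (2023, Proposition 1) show that the rank-two components of a game with a transitive sign pattern need not reproduce that pattern. Their hypothesis is weaker than ours, and they study the signs of entries instead of row means. Neither paper classifies the rules that preserve order.

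Micchelli and Willoughby (1979) use divided differences to characterize the matrix functions that preserve nonnegative positive semidefinite matrices. Bharali and Holtz (2008) treat other classes of nonnegative matrices. The new steps in our classification are Lemma 3, which reduces the ranking problem to one of this kind, and the passage to rules that depend on the whole spectrum. The term $Y^{[1]}$ appears only in that passage.

## 5 Recoverability under the Bradley–Terry Model

Corollary 6(b) shows that transitivity alone cannot justify any nontrivial thresholding rule. We now show that the Bradley–Terry model justifies all the usual ones.

**Theorem 7.** *Let $Y\ne0$ be a Bradley–Terry matrix (1). Then $Y$ is simple, and*
$$0\le(P_1+\dots+P_k)e\le2e\qquad(1\le k<r). \tag{6}$$
*If $g_1\ge\dots\ge g_r\ge0$ and $g_1>0$, then $s_i>s_j$ exactly when $x_i>x_j$. This applies to every truncation $Y^{[k]}$ and every nonzero solution of QP, LASSO or BPDN.*

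The scores of $Y^{[k]}$ form a weighted Borda count, and (6) says that no opponent receives a negative weight. To prove it, we write the projector as the mean of a resolvent over a circle. One lemma expresses the resolvent as an average of scalar rational functions. A second bounds these functions on a suitable circle.

Let
$$S_{ij}=\frac{2\sqrt{x_ix_j}}{x_i+x_j}.$$
This is the Gram matrix of the functions $t\mapsto\sqrt{2x_i}\exp(-x_it)$ on $(0,\infty)$. Its eigenvalues $\mu_1,\dots,\mu_n$ are therefore nonnegative, and they sum to $n$. The matrix $Y+ee^T$ has entries $2x_i/(x_i+x_j)$ and is diagonally similar to $S$.

For a sign vector $\varepsilon\in\{\pm1\}^n$, define
$$q_\varepsilon(\omega)=\frac12\prod_j(1+\varepsilon_j\mu_j\omega)+\frac12\prod_j(1-\varepsilon_j\mu_j\omega).$$
We write $q$ for this polynomial when all signs are positive.

**Lemma 8.** *We have $\det(I+\omega Y)=q(\omega)$. For each item $l$, there is a probability distribution $(p_\varepsilon)$ on sign vectors such that, whenever $q(\omega)\neq0$,*
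$$\big((I+\omega^2Y^TY)^{-1}e\big)_l=\sum_\varepsilon p_\varepsilon\frac{q_\varepsilon(\omega)}{q(\omega)} . \tag{7}$$

*Proof.* The function $t\mapsto\det(I+\omega Y+t\omega ee^T)$ is affine, so its value at $0$ is the mean of its values at $\pm1$. The matrices $Y+ee^T$ and $Y-ee^T=-(Y+ee^T)^T$ have eigenvalues $\mu_j$ and $-\mu_j$. This proves the first claim.

By Cramer's rule, $q(\omega)((I+\omega Y)^{-1}e)_l$ is the determinant of $I+\omega Y$ with column $l$ replaced by $e$. Subtract row $l$ from the other rows and expand along column $l$. The result is
$$\det\big[\delta_{ij}+\omega(Y_{ij}-Y_{lj})\big]_{i,j\ne l}.$$
With $f_i=(x_i+x_l)/\sqrt{x_i}$, we have
$$Y_{ij}-Y_{lj}=\frac{2x_j(x_i-x_l)}{(x_i+x_j)(x_l+x_j)}=\frac{f_i}{f_j}\,Y_{il}S_{ij}.$$
Let $D=\mathrm{diag}(Y_{1l},\dots,Y_{nl})$. Removing the diagonal similarity and using $D_{ll}=0$, we obtain
$$q(\omega)\big((I+\omega Y)^{-1}e\big)_l=\det(I+\omega DS). \tag{8}$$

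Write $S=O\,\mathrm{diag}(\mu)\,O^T$ with $O$ orthogonal, and put $M=O^TDO$. Since $|Y_{il}|<1$, the spectral norm of $M$ is less than one. Define
$$p_\varepsilon=2^{-n}\det\big(I+\mathrm{diag}(\varepsilon)M\big).$$
This number is positive, because $I+t\,\mathrm{diag}(\varepsilon)M$ is nonsingular for $0\le t\le1$. Expanding in principal minors and summing over signs gives
$$\sum_\varepsilon p_\varepsilon\prod_{j\in J}\varepsilon_j=\det M_{J,J}\qquad\text{for every }J\subseteq\{1,\dots,n\}.$$
The case $J=\emptyset$ shows that the $p_\varepsilon$ sum to one. It follows that
$$\det(I+\omega DS)=\sum_J\det M_{J,J}\prod_{j\in J}(\mu_j\omega)=\sum_\varepsilon p_\varepsilon\prod_j(1+\varepsilon_j\mu_j\omega).$$
Now average (8) at $\omega$ and $-\omega$. The polynomial $q$ is even, and the mean of $(I\pm\omega Y)^{-1}$ is $(I+\omega^2Y^TY)^{-1}$. This proves (7). ∎

The distribution $(p_\varepsilon)$ is a determinantal probability measure (Lyons, 2003). Cauchy-type determinant ratios like (8) are familiar from reflectionless potentials (Kay and Moses, 1956).

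**Lemma 9.** *Suppose $R>0$ and $\sum_j\arctan(R\mu_j)$ is a multiple of $\pi$. Then $|q_\varepsilon(\omega)|\le|q(\omega)|$ for every $\varepsilon$ and every $\omega$ with $|\omega|=R$.*

*Proof.* We may discard the indices with $\mu_j=0$. Both polynomials are real and even, so by symmetry and continuity we may take $\omega=R\exp(\imath\phi)$ with $0<\phi<\pi/2$. Write
$$\frac{1+\mu_j\omega}{1-\mu_j\omega}=\exp(a_j+\imath b_j),\qquad\beta_j=2\arctan(R\mu_j),$$
where $a_j>0$ and $b_j,\beta_j\in(0,\pi)$. Taking the modulus and the argument gives
$$\tanh a_j=\sin\beta_j\cos\phi,\qquad \exp(\imath b_j)=\cosh a_j\,(\cos\beta_j+\imath\sin\beta_j\sin\phi).$$
We need two consequences:
$$\sin b_j=\tan\phi\,\sinh a_j,\qquad |b_j-\beta_j|\le\frac{a_j}{2\tan\phi}. \tag{9}$$

The first is immediate. For the second, put $u=\sin\phi$ and $c=|\cos\beta_j|$. The number $\exp(\imath(b_j-\beta_j))$ is a positive multiple of
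$$u+(1-u)c^2-\imath(1-u)\sin\beta_j\cos\beta_j,$$
so $|b_j-\beta_j|<\pi/2$. Therefore
$$|b_j-\beta_j|\le\tan|b_j-\beta_j|=\frac{(1-u)\,c\sin\beta_j}{u+(1-u)c^2}\le\frac{(1-u^2)\sin\beta_j}{2u}=\frac{\tanh a_j}{2\tan\phi}.$$
The second inequality in this chain holds because
$$(1+u)\big(u+(1-u)c^2\big)-2uc=(c-u)^2+u(1-uc^2)\ge0 .$$
Since $\tanh a_j\le a_j$, this proves (9).

Let $A_\pm$ and $B_\pm$ be the sums of $a_j$ and $b_j$ over the indices with $\varepsilon_j=\pm1$. Put $Z_\pm=\exp(A_\pm+\imath B_\pm)$. Dividing by $\frac12\prod_j(1-\mu_j\omega)$ turns $q$ into $1+Z_+Z_-$ and $q_\varepsilon$ into $Z_++Z_-$. We have
$$|1+Z_+Z_-|^2-|Z_++Z_-|^2=4\exp(A_++A_-)\big(\sinh A_+\sinh A_--\sin B_+\sin B_-\big).$$
This is nonnegative if $\sin B_+\sin B_-\le0$. Assume, then, that the two sines have the same sign. By symmetry, assume also that $A_-\le A_+$.

The function $|\sin|$ is subadditive, and $\sinh$ is superadditive on $[0,\infty)$. The first part of (9) thus gives
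$$|\sin B_-|\le\tan\phi\,\sinh A_- .$$
By hypothesis, $\sum_j\beta_j$ is a multiple of $2\pi$. Hence $B_+\equiv\Delta-B_-\pmod{2\pi}$, where $\Delta=\sum_j(b_j-\beta_j)$. The second part of (9) gives
$$|\sin B_+|\le|\sin B_++\sin B_-|=|\sin(\Delta-B_-)-\sin(-B_-)|\le|\Delta|\le\frac{A_++A_-}{2\tan\phi}\le\frac{\sinh A_+}{\tan\phi}.$$
Multiplying the two bounds yields $\sin B_+\sin B_-\le\sinh A_+\sinh A_-$, as required. ∎

*Proof of Theorem 7.* Let $\Theta(R)=\sum_j\arctan(R\mu_j)$. This function vanishes at zero and has positive derivative. Evaluating $\det(I+\omega Y)=q(\omega)$ at $\omega=\imath R$ gives
$$\prod_{k=1}^r(1-R^2\sigma_k^2)=\cos\Theta(R)\prod_j\sqrt{1+R^2\mu_j^2}.$$
The positive zeros of the right side are simple. So the $\sigma_k$ are distinct, and $\Theta(1/\sigma_k)=(k-\frac12)\pi$.

Fix $k<r$, and choose $R\in(1/\sigma_k,1/\sigma_{k+1})$ with $\Theta(R)=k\pi$. On the circle $|\omega|=R$, the mean of $(1+\omega^2\sigma^2)^{-1}$ is $1$ if $\sigma R<1$ and $0$ if $\sigma R>1$. The mean of $(I+\omega^2Y^TY)^{-1}e$ is therefore $e-(P_1+\dots+P_k)e$. By Lemmas 8 and 9, each entry of the integrand has modulus at most one. This proves (6).

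Next, $P_1e\ne0$. Otherwise an eigenvector of $Y$ for $\imath\sigma_1$ would also be an eigenvector of $Y+ee^T$ for $\imath\sigma_1$, although that matrix has only real eigenvalues.

Finally, $Xe=Yw$ with
$$w=g_re+\sum_{k<r}(g_k-g_{k+1})(P_1+\dots+P_k)e .$$
Every term is nonnegative by (6). At least one is nonzero, since $g_1>0$ and $P_1e\ne0$. If $x_i>x_j$, then $Y_{il}>Y_{jl}$ for every $l$, and so $s_i>s_j$. Items of equal strength have equal rows and equal scores. ∎

Soft thresholding and truncation are continuous at $Y$. Thus, if the strengths are distinct and the empirical comparisons converge to $Y$, each fit in Theorem 7 eventually returns the exact order. The regularization need not tend to zero.

## 6 Examples

### 6.1 A reversed leaderboard

The matrices built in Lemma 3 are very large. For the standard fits, small matrices suffice, and the reversal can include the winner.

**Theorem 10.**

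*(a) For $k\ge2$ and $n\ge2k+10$, there is an ordered $n\times n$ matrix for which the scores of $Y^{[k]}$ satisfy $s_1<s_2<\dots<s_{n-2k-8}$.*

*(b) For $n\ge14$, any one of QP, LASSO and BPDN, and any parameter $c>0$, there is an ordered $n\times n$ matrix for which $s_1<s_2<\dots<s_{n-12}$.*

*Proof.* Let $m\ge2$ and $0\le\delta\le4/m$. Let $B$ have eleven columns and the $m+1$ rows
$$(\underbrace{1,\dots,1}_{9},\ 4+\delta(m-i),\ 8)\quad(i=1,\dots,m),\qquad(\underbrace{0,\dots,0}_{9},\ 4,\ 4).$$
Then $Y(B)$ is ordered and has $n=m+12$ items.

Each fit has the form $Y(BW)$. For rank four, $W$ is the projector onto the two leading right singular vectors of $B$. For soft thresholding, $W=g(B^TB)$, where $g(\lambda)=(1-\tau/\sqrt\lambda)_+$ and $g(0)=0$. In either case,
$$s_i-s_{i+1}=\frac\delta n\,(We)_{10}\qquad(i<m). \tag{10}$$

At $\delta=0$, the matrix $B$ has rank two. The projection of $e$ onto its row space is
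$$\tfrac1{17}(9,\dots,9,\,-1,\,35).$$
Indeed, this vector is $\frac9{17}$ times the first row minus $\frac{37}{68}$ times the last. The remainder $\frac1{17}(8,\dots,8,18,-18)$ is orthogonal to both rows.

The tenth entry of the projection is negative. For rank four, $W$ is continuous at $\delta=0$, so (10) is negative for small $\delta>0$. This proves (a) for $k=2$.

For larger $k$, apply the operation
$$B\mapsto\begin{bmatrix}B&b\\0&1\end{bmatrix}$$
$k-2$ times, where $b$ is the current last column. Each application adds two items and keeps $Y(B)$ ordered. At $\delta=0$, the new row space is the direct sum of the old one and the new coordinate. The rank rises by one, and the tenth entry of the projection remains $-1/17$. The same continuity argument proves (a).

For (b), return to the original $B$. At $\delta=0$, the matrix $W$ tends to the projector onto the row space as $\tau\to0$. Choose $\tau>0$ with $(We)_{10}<0$, and then choose $\delta>0$ small enough to preserve this sign. The resulting fit $X$ is the solution of QP, LASSO and BPDN with parameters $2\tau$, $\|X\|_*$ and $\|X-Y\|_F$, respectively. All three are positive, and rescaling $Y$ and $\tau$ together makes any one of them equal to $c$. ∎

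The reversed items in this example are close in quality. The effect nevertheless need not vanish with size. Replacing each item by $t$ copies, and $\tau$ by $t\tau$, leaves the scores unchanged. A fixed fraction of all pairs is then reversed by a fixed margin, however large $t$ is.

### 6.2 Unanimous voters

Let $x_i/x_{i+1}\to\infty$ in (1), so that $Y_{ij}=\mathrm{sign}(j-i)$. The singular vectors of this matrix are sines and cosines, and the $l$th weight in (6) becomes
$$\frac2n\sum_{j=1}^k\frac{\sin\big((2j-1)(2l-1)\pi/(2n)\big)}{\sin\big((2j-1)\pi/(2n)\big)} .$$
As $n\to\infty$, its nonnegativity gives the classical inequality
$$\sum_{j=1}^k\frac{\sin(2j-1)\theta}{2j-1}\ge0\qquad(0\le\theta\le\pi)$$
for the partial sums of a square wave. Theorem 7 extends this inequality from unanimous voters to every Bradley–Terry population.

## 7 Conclusion

The rank-two fit of Gleich and Lim was motivated by score differences. Theorem 5 gives it a characterization that does not refer to scores: up to scale, it is the only rank-reducing output of a stable spectral rule that respects every strongly transitive order. Raising the target rank or relaxing to the nuclear norm gives up this guarantee. Under the Bradley–Terry model both changes are harmless, for every choice of tuning that gives a nonzero fit.

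Our results assume complete comparisons, and the classification concerns rules that work for all sizes. We have not classified the safe multipliers for a fixed number of items. We also do not know whether Theorem 7 holds for the Thurstone model, since Lemma 8 relies on the rational form of (1).
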